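# Semidefinite bounds on the fractional chromatic number from copositive programming: sharp error estimates and finite convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Dukanovic and Rendl proved that a copositive strengthening of the Lovász theta number equals the fractional chromatic number. We determine how much of this equality survives when the copositive cone is replaced by the $r$th cone of the Parrilo hierarchy. For every graph with stability number $\alpha$, the relative error of the resulting semidefinite bound is at most $(6\alpha/r)^4$, whatever the number of vertices. For all $r\ge\alpha\ge3$ this is optimal in the worst case, up to an absolute constant factor. We also characterize the graphs for which some level is exact. For these graphs we bound that level in terms of $\alpha$ and the smallest positive weight of a suitable optimal fractional clique. For the 5-cycle with one isolated vertex added, no level is exact.

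**Keywords** Copositive programming · Semidefinite programming · Fractional chromatic number · Sums of squares

**Mathematics Subject Classification** 90C27 · 90C22 · 05C15

## 1 Introduction

The Lovász theta number [13] provides semidefinite bounds on the stability number $\alpha(G)$ and on the chromatic number of a graph $G$ with $n$ vertices. Both can be strengthened by means of the copositive cone $\mathcal C$. De Klerk and Pasechnik [6] obtained $\alpha(G)$ in this way. Dukanovic and Rendl [7] introduced the corresponding program $\Theta^{\mathcal C}(G)$ for coloring and showed that its value is the fractional chromatic number $\chi_f(G)$. They credit one of the two inequalities to Gvozdenović and Laurent. A weighted version is due to de Carli Silva and Tunçel [4].

These programs become semidefinite when $\mathcal C$ is replaced by one of Parrilo's cones $\mathcal K_0\subseteq\mathcal K_1\subseteq\dots\subseteq\mathcal C$ [14]. For the stability number, Schweighofer and Vargas [17] proved finite convergence, and Baek and Vargas [1] recently proved exactness at level $\alpha(G)-1$. Less is known about the coloring bounds $\Theta_r(G):=\Theta^{\mathcal K_r}(G)$. Together with [7, Proposition 8], the result of [1] gives $\Theta_{\alpha(G)-1}(G)\ge n/\alpha(G)$. This settles the graphs with $\chi_f(G)=n/\alpha(G)$, such as the vertex transitive ones, but $\chi_f(G)$ can be much larger than $n/\alpha(G)$. The hierarchy of Gvozdenović and Laurent [11], which reaches $\chi_f(G)$ in $\alpha(G)$ steps, is a different one, built from moment matrices of 0/1 vectors.

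For an arbitrary graph, the estimates we know of come from general polynomial optimization. The error is $O(1/r)$ by [3] and $O(1/r^2)$ by [8]. Blomenhofer et al. [2] recently obtained the rate $O(1/r^4)$ on the sphere; see also [20] for worst-case tightness. Thus the exponent 4 is already available for a fixed graph. These results concern general polynomials, however, and their constants depend on the number of variables, which here is $n$.

We show that the number of vertices plays no role. For every graph and every $r\ge1$,
$$\Bigl(1-\bigl(6\alpha(G)/r\bigr)^4\Bigr)\chi_f(G)\le\Theta_r(G)\le\chi_f(G)$$
(Theorem 6). The inequality $\Theta^{\mathcal C}(G)\ge\chi_f(G)$ of [7] is the limit $r\to\infty$. The estimate is sharp in both parameters: among graphs with stability number $\alpha\ge3$, the worst relative error is within absolute constant factors of $\min\{1,(\alpha/r)^4\}$ (Theorem 17). For $\alpha\le2$ the first level is exact.

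In contrast to the stability number, finite convergence can fail. We characterize the graphs for which it holds and give an explicit exact level for them (Theorem 13). We also characterize the graphs whose error has exact order $r^{-4}$. For every other graph the error is $O(r^{-8})$ (Theorem 14).

## 2 Notation

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$. We abbreviate $\alpha=\alpha(G)$ and $\chi_f=\chi_f(G)$. The graph $G_z$ arises from $G$ by deleting the vertex $z$ and its neighbors. We write $e$ for the all-ones vector, $J=ee^T$, $\chi_S$ for the characteristic vector of $S\subseteq V$, and $x(S)=\sum_{i\in S}x_i$. The entrywise product is denoted by $\circ$.

The cones of positive semidefinite, nonnegative and copositive symmetric matrices are $\mathcal P$, $\mathcal N$ and $\mathcal C$, and $\mathcal K^*$ is the dual of a cone $\mathcal K$. The space $\mathcal Y$ consists of the symmetric matrices $Y$ with $y_{ij}=0$ unless $ij\in E$. Parrilo's cones are
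$$\mathcal K_r=\{M:\ \|y\|^{2r}(y\circ y)^TM(y\circ y)\text{ is a sum of squares of polynomials in }y\}.$$
They satisfy $\mathcal P+\mathcal N=\mathcal K_0\subseteq\mathcal K_1\subseteq\dots\subseteq\mathcal C$.

Our certificates are identities between functions on
$$\Delta_G=\{x\in\mathbb R^n_+:\ e^Tx=1,\ \operatorname{supp}x\text{ is stable}\}.$$
Let $\Sigma_N$ be the cone of functions on $\Delta_G$ that are sums of terms $x^\beta g(x)^2$, where $x^\beta$ is a monomial, $g$ is a polynomial and $|\beta|+2\deg g\le N$. Clearly $\Sigma_N\Sigma_{N'}\subseteq\Sigma_{N+N'}$. When $N$ has been fixed, $f\trianglelefteq g$ means $g-f\in\Sigma_N$.

By the Markov–Lukács theorem [19, Theorem 1.21.1], a polynomial $\psi(s)$ of degree at most $N$ that is nonnegative on $[0,1]$ is a sum of terms $s^i(1-s)^jg(s)^2$ of degree at most $N$. Since $1-x(S)=x(V\setminus S)$ on $\Delta_G$, such a polynomial satisfies
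$$\psi(x(S))\in\Sigma_N\qquad\text{for all }S\subseteq V.\tag{1}$$
Finally, $T_m$ is the Chebyshev polynomial of degree $m$. On $[-1,1]$ we have $|T_m|\le1$ and $|T_m'|\le m^2$.

## 3 The fractional chromatic number and its conic relaxations

A *fractional clique* is a vector $w\ge0$ with $w(S)\le1$ for all stable sets $S$. By linear programming duality,
$$\chi_f=\max\{e^Tw:\ w\text{ a fractional clique}\}=\min\Bigl\{\sum_{S\text{ stable}}\lambda_S:\ \lambda\ge0,\ \sum_S\lambda_S\chi_S\ge e\Bigr\}.\tag{2}$$
If $\lambda$ attains the minimum, we call $c=\sum_S\lambda_S\chi_S$ an *optimal cover*. As $e/\alpha$ is a fractional clique, $n\le\alpha\chi_f$.

For a closed convex cone $\mathcal K$ with $\mathcal P\subseteq\mathcal K\subseteq\mathcal C$, the bound of [7] and its dual are
$$\Theta^{\mathcal K}(G)=\min\{t:\ U\in\mathcal K^*,\ U\succeq J,\ \operatorname{diag}U=te,\ u_{ij}=0\ \forall ij\in E\},\tag{3}$$
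$$\Theta^{\mathcal K}(G)=\sup\{e^TQe:\ Q\succeq0,\ e^Td=1,\ Y\in\mathcal Y,\ \operatorname{Diag}(d)+Y-Q\in\mathcal K\},\tag{4}$$
see [7, Remark 7].

**Theorem 1** (Dukanovic–Rendl [7]) $\Theta^{\mathcal C}(G)=\chi_f(G)$. □

In particular $\Theta_0(G)\le\Theta_1(G)\le\dots\le\chi_f$. The proof of $\Theta^{\mathcal C}(G)\ge\chi_f$ in [7] rests on the nonnegativity of
$$f_w(x):=\sum_iw_ix_i^2-(w^Tx)^2$$
on $\Delta_G$, for a fractional clique $w$. We need certificates of low degree for this fact.

**Lemma 2** *Let $f_w+\varepsilon\in\Sigma_{r+2}$, and let $(t,U)$ be feasible for (3) with $\mathcal K=\mathcal K_r$. Then*
$$(e^Tw)^2\le w^TUw\le t\,e^Tw+\varepsilon\,e^TUe.$$
*In particular, if $f_w\in\Sigma_{r+2}$ for an optimal fractional clique $w$, then $\Theta_r(G)=\chi_f$.*

*Proof* Put $\sigma=e^Tx$ and $q=f_w+\varepsilon\sigma^2$. Homogenizing the certificate with $\sigma$ gives a form $F$ of degree $r+2$ that is a sum of monomials times squares and agrees with $\sigma^rq$ on $\Delta_G$. Then $\sigma^rq-F$ vanishes on $\mathbb R^S$ for every stable set $S$. So each of its monomials is divisible by some $x_ix_j$ with $ij\in E$.

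For large $\gamma$, the form $\sigma^r(q+\gamma\sum_{ij\in E}x_ix_j)-F$ therefore has nonnegative coefficients. Substituting $x=y\circ y$ shows that $\operatorname{Diag}(w)-ww^T+\varepsilon J+Y\in\mathcal K_r$ for some $Y\in\mathcal Y$. The inner product of this matrix with $U$ is nonnegative, which is the second inequality. The first follows from $U\succeq J$. □

**Proposition 3** *If $\alpha(G)\le2$, then $\Theta_1(G)=\chi_f(G)$.*

*Proof* Let $w$ be a fractional clique. As $f_w=\sum_jx_jf_w$ on $\Delta_G$, it suffices to show $x_jf_w\in\Sigma_3$. Put $a=1-w_j$, $\ell=w^Tx$ and $\ell'=\sum_{i\in V(G_j)}w_ix_i$. Note that $w_i\le a$ on $G_j$.

Consider $x\in\Delta_G$ with $x_j\ne0$. Its support consists of $j$ and at most one vertex of $G_j$. If $a=0$, then $f_w(x)=0$. Otherwise
$$f_w(x)=w_j(x_j-\ell)^2+\frac{(a\ell-\ell')^2}{a}+\sum_{i\in V(G_j)}w_i\Bigl(1-\frac{w_i}a\Bigr)x_i^2.\qquad\square$$

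## 4 An error bound for the cones $\mathcal K_r$

It is a familiar device to read polynomials on the simplex as expectations over independent samples from $x$, see, e.g., [5]. We use an adaptive procedure instead. It never draws a vertex twice, and it compensates for the shrinking mass of the remaining vertices by the following polynomial.

**Lemma 4** *Let $m\ge1$ and $\delta_m=\tan^2\frac{\pi}{2m+2}$. Then $\delta_m\le4/(m+1)^2$, and there is a polynomial $\phi_m$ of degree $m$ with $\phi_m(0)=1$ and*
$$0\le\phi_m(s)\le\frac{\delta_m}{s+\delta_m}\qquad(0\le s\le1).$$

*Proof* The first claim follows from $\tan y\le4y/\pi$ on $[0,\pi/4]$. Write $\delta=\delta_m$ and $z(s)=1-2(s+\delta)/(1+\delta)$. Then $z(-\delta)=1$, $z(0)=\cos\frac\pi{m+1}$ and $z(1)=-1$. Hence
$$\phi_m(s)=\frac{\delta\,\bigl(1-T_{m+1}(z(s))\bigr)}{2(s+\delta)}$$
is a polynomial with the required properties. □

**Proposition 5** *Let $\alpha\ge2$, $m\ge1$ and $\varepsilon_m=8\delta_m^2/\alpha^2$. Then $f_w+\varepsilon_m\in\Sigma_{2m\alpha+2}$ for every fractional clique $w$.*

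*Proof* We drop the index $m$, put $\ell=w^Tx$, and use $\trianglelefteq$ with $N=2m\alpha+2$. The polynomial $h(s)=(1-\phi(s))/s$ has degree $m-1$. By Lemma 4, $\delta h\ge\phi\ge0$ on $[0,1]$.

Given $x\in\Delta_G$, we grow a random set $P$, starting from $P=\emptyset$. In one trial, with $s=x(V\setminus P)$, exactly one of the following happens:

- a vertex $j\notin P$ is added to $P$, with probability $x_jh(s)$;
- the trial fails, with probability $\phi(s)$.

These probabilities sum to 1. Each failure ends a *round*, and we stop after $\alpha$ rounds. Only vertices in the support of $x$ can be added. So $P$ is stable, and there are at most $2\alpha$ trials.

A *history* is an initial sequence of outcomes whose added vertices form a stable set. By (1), the probability of a history of length $l$, as a function of $x$, lies in $\Sigma_{ml}$. Hence the probability of any set of complete histories lies in $\Sigma_{2m\alpha}$. If $p^{(j)}$ is the probability that $j$ belongs to the final set $P$, then
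$$1-\sum_jw_jp^{(j)}=\mathbb E\,[1-w(P)]\in\Sigma_{2m\alpha}.\tag{5}$$

Fix $j$. Let $p_k$ be the probability that $j$ is added in round $k$, and $u_k$ the probability that $j\notin P$ after round $k$. Then $p^{(j)}=\sum_kp_k=1-u_\alpha$ and $u_k-u_\alpha=p_{k+1}+\dots+p_\alpha$.

Let $H$ run over the histories with exactly $k-1$ failures in which $j$ has not been added, and let $s_H$ be the value of $s$ after $H$. Then
$$p_k=\sum_H\Pr(H)\,x_jh(s_H),\qquad u_k=\sum_H\Pr(H)\,\phi(s_H).$$
These histories have length at most $2\alpha-1$. Applying (1) to $\delta h-\phi$ gives
$$\delta p_k-x_ju_k\in\Sigma_{2m\alpha+1}.\tag{6}$$

Put $a=2\delta/(\alpha(\alpha-1))$ and $a_k=(k-1)a$, so that $\sum_{k=1}^\alpha a_k=\delta$. Expanding the squares verifies the identity
$$\begin{aligned}x_j^2-2x_j\ell+p^{(j)}(\ell^2+\varepsilon)={}&\sum_kp_k(x_j+a_k-\ell)^2+u_\alpha x_j^2+2\ell\Bigl[\sum_ka_kp_k-x_ju_\alpha\Bigr]\\&+\Bigl[\varepsilon p^{(j)}-\sum_kp_k(2a_kx_j+a_k^2)\Bigr].\end{aligned}\tag{7}$$
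The first bracket equals
$$\frac1\delta\sum_ka_k\bigl((\delta p_k-x_ju_k)+x_j(u_k-u_\alpha)\bigr),$$
which lies in $\Sigma_{2m\alpha+1}$ by (6). For the second bracket, (6) gives
$$x_j\sum_ka_kp_k=a\,x_j\sum_{k<\alpha}(u_k-u_\alpha)\trianglelefteq a\sum_{k<\alpha}x_ju_k\trianglelefteq a\delta\sum_{k<\alpha}p_k.$$
Moreover $a_\alpha^2=4\delta^2/\alpha^2\le\varepsilon$, and for $k<\alpha$
$$2a\delta+a_k^2\le\frac{4\delta^2}{\alpha^2}\cdot\frac{2\alpha^2-5\alpha+4}{(\alpha-1)^2}\le\varepsilon.$$
So the second bracket lies in $\Sigma_N$, and hence so does the left side of (7). Finally,
$$f_w+\varepsilon=\sum_jw_j\bigl(x_j^2-2x_j\ell+p^{(j)}(\ell^2+\varepsilon)\bigr)+\Bigl(1-\sum_jw_jp^{(j)}\Bigr)(\ell^2+\varepsilon),$$
and (5) completes the proof. □

**Theorem 6** *For every graph $G$ and every $r\ge1$,*
$$\left(1-\Bigl(\frac{6\alpha(G)}r\Bigr)^4\right)\chi_f(G)\le\Theta_r(G)\le\chi_f(G).$$

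*Proof* The upper bound was noted after Theorem 1. For the lower bound we may assume $r>6\alpha$ and, by Proposition 3, $\alpha\ge2$. Let $m=\lfloor r/(2\alpha)\rfloor$. Then $\pi/(2m+2)\le\pi\alpha/r\le\pi/6$, and convexity of the tangent gives
$$\kappa:=8\delta_m^2\le8\Bigl(\frac{6\alpha}r\tan\frac\pi6\Bigr)^4=\frac89\Bigl(\frac{6\alpha}r\Bigr)^4<1.$$
Let $(t,U)$ be optimal in (3) for $\mathcal K_r$. By Proposition 5, Lemma 2 applies to every fractional clique, with $\varepsilon=\kappa/\alpha^2$. The choice $w=e/\alpha$ gives
$$(1-\kappa)\,e^TUe\le\alpha nt\le\alpha^2\chi_ft.$$
An optimal $w$ now gives
$$\chi_f^2\le t\chi_f+\frac\kappa{\alpha^2}\,e^TUe\le\frac{t\chi_f}{1-\kappa}.$$
Thus $t\ge(1-\kappa)\chi_f$. □

## 5 Exact certificates on the support of a fractional clique

The error term in Proposition 5 can be removed when all weights are positive. In general we obtain the following.

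**Proposition 7** *Let $\alpha\ge2$, and let $w\neq0$ be a fractional clique with smallest positive entry $\eta$. Then*
$$x(\operatorname{supp}w)^Nf_w\in\Sigma_{N+2}$$
*for some integer $N$ with $1\le N\le16\alpha^{3/2}\eta^{-1/4}+8\alpha^{5/2}$.*

*Proof* We assume $w>0$ and prove $f_w\in\Sigma_N$. The argument uses $\alpha$ only as an upper bound on the size of stable sets. The general case therefore follows by applying it to the subgraph induced by $\operatorname{supp}w$ and homogenizing with $x(\operatorname{supp}w)$ to degree $N+2$.

*Univariate polynomials.* Let $m=\lfloor4\alpha^{1/2}\eta^{-1/4}\rfloor$. Then $\tau:=\delta_m\le\sqrt\eta/(4\alpha)$. For $k=1,\dots,\alpha$ put $l=\lceil\sqrt k\rceil$ and
$$g_k(s)=T_l\Bigl(1-k\bigl(1-\cos\tfrac\pi{2l}\bigr)s\Bigr).$$
Then $g_k(0)=1$ and $g_k(1/k)=0$. Since $k(1-\cos\frac\pi{2l})\le k\pi^2/(8l^2)<2$, we have $|g_k|\le1$ and $|g_k'|\le k\pi^2/8$ on $[0,1]$. Hence $g_*=g_1\cdots g_\alpha$ satisfies
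$$g_*(s)^2\le\min\{1,\,2(1-ks)^2\}\qquad(0\le s\le1,\ k=1,\dots,\alpha).\tag{8}$$
Let $g=\phi_mg_*$ and $p=1-g^2$. The degree $D$ of $g$ is at most $m+2\alpha^{3/2}$. We take $N=4\alpha D$ and use $\trianglelefteq$ with this $N$. Lemma 4 gives $s(s+2\tau)\phi_m^2\le\tau^2(1-\phi_m^2)$. So on $[0,1]$
$$s(s+2\tau)g^2\le\tau^2pg_*^2,\qquad\text{and in particular}\qquad2sg^2\le\tau pg_*^2.\tag{9}$$

*A partition of unity.* For $P\subseteq V$ let
$$\rho_P=\prod_{i\in P}p(x_i)\prod_{i\notin P}g(x_i)^2.$$
Then $\sum_P\rho_P=1$ and $\sum_{P\ni i}\rho_P=p(x_i)$. Also $\rho_P(x)=0$ unless $P\subseteq\operatorname{supp}x$, so only stable sets $P$ contribute on $\Delta_G$.

In $\prod_{i\notin P}g(x_i)$ we may delete all monomials involving more than $\alpha-|P|$ variables without changing $\rho_P$ on $\Delta_G$. Therefore $\rho_P\in\Sigma_{2\alpha D}$.

Put $\ell=w^Tx$. For a stable set $P$ let $W_P=\sum_{i\in P}(x_i-\ell)^2$ if $P$ is maximal under inclusion, and $W_P=\ell^2+\sum_{i\in P}(x_i-\ell)^2$ otherwise. With the fractional clique $\omega=(w+e/\alpha)/2$, define
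$$W=\sum_P\rho_PW_P,\qquad F=\sum_i\omega_i\,p(x_i)g_*(x_i)^2.$$

*A lower bound on $f_w$.* We have
$$f_w=\ell^2\sum_P\rho_P(1-w(P))+\sum_iw_i\bigl((x_i-\ell)^2-g(x_i)^2\ell^2\bigr),$$
where $1-w(P)\ge\eta$ if $P$ is not maximal. With $p$ and $g$ evaluated at $s$, we also have the identity
$$(s-\ell)^2-g^2\ell^2=\frac p2(s-\ell)^2+\frac{\tau p-sg^2}{2\tau}(s-\ell)^2+\frac{sg^2}{2\tau}(s-\ell+2\tau)^2-s(s+2\tau)g^2.$$
Using (1), (9) and $\eta\le w_i\le2\omega_i$, we obtain
$$\tfrac\eta2W-2\tau^2F\trianglelefteq f_w.\tag{10}$$

*An upper bound on $F$.* First,
$$1-F=\sum_P\rho_P(1-\omega(P))+\sum_i\omega_ip(x_i)\bigl(1-g_*(x_i)^2\bigr)\in\Sigma_{2\alpha D}.$$
Suppose $P$ is not maximal, so $|P|\le\alpha-1$. The Cauchy–Schwarz inequality, applied to $x(P)=\sum_{i\in P}(x_i-\ell)+|P|\ell$, shows that the quadratic form $\alpha^2W_P-x(P)^2$ is positive semidefinite. Since $x(P)^2+2x(V\setminus P)-1=x(V\setminus P)^2$, we get
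$$\rho_PF\trianglelefteq\rho_P\trianglelefteq\rho_P\bigl(\alpha^2W_P+2x(V\setminus P)\bigr).$$
Suppose $P$ is maximal and $k=|P|$. Wherever $\rho_P\ne0$, the support of $x$ is $P$ and $x(P)=1$. So (8) gives
$$\rho_PF\trianglelefteq2\rho_P\sum_{i\in P}(1-kx_i)^2=2k^2\rho_P\sum_{i\in P}\Bigl(x_i-\frac{x(P)}k\Bigr)^2\trianglelefteq2\alpha^2\rho_PW_P.$$
Summing over $P$, and then using (9) and $\omega_i\ge1/(2\alpha)$, we find
$$F\trianglelefteq2\alpha^2W+2\sum_ix_ig(x_i)^2\trianglelefteq2\alpha^2W+2\alpha\tau F.$$
As $2\alpha\tau\le1/2$, this implies $F\trianglelefteq4\alpha^2W$. Now (10) gives
$$0\trianglelefteq\bigl(\tfrac\eta2-8\alpha^2\tau^2\bigr)W\trianglelefteq f_w.\qquad\square$$

## 6 Nearly optimal dual solutions

To bound $\Theta_r(G)$ from above, we study solutions of (4) whose value is close to $\chi_f$.

**Definition 8** Let $0<\zeta<1$. Vectors $d,v\in\mathbb R^n$ form an *$(r,\zeta)$-pair* if $e^Td=\chi_f$, $e^Tv\ge(1-\zeta)\chi_f$, and $\operatorname{Diag}(d)+Y-vv^T\in\mathcal K_r$ for some $Y\in\mathcal Y$.

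By copositivity, such a pair satisfies $v(S)^2\le d(S)$ for every stable set $S$. In particular $d_i\ge v_i^2$.

**Lemma 9**

(a) *If $\Theta_r(G)>(1-\zeta)\chi_f$, then an $(r,\zeta)$-pair exists.*

(b) *Every $(r,\zeta)$-pair and every optimal cover $c$ satisfy $\sum_id_i(1-1/c_i)\le2\zeta\chi_f$.*

(c) *Every sequence of $(r_l,\zeta_l)$-pairs with $\zeta_l\to0$ has a subsequence along which $d$ and $v$ converge to the same optimal fractional clique.*

*Proof* (a) Take a feasible point $(d,Y,Q)$ of (4) with $e^TQe>(1-\zeta)\chi_f$, and put $v=Qe/\sqrt{e^TQe}$. Then $Q\succeq vv^T$, so $\operatorname{Diag}(d)+Y-vv^T\in\mathcal K_r$. Hence $(\chi_fd,\sqrt{\chi_f}\,v)$ is an $(r,\zeta)$-pair.

(b) For stable $S$ and $y\ge0$, copositivity gives $\sum_{i\in S}d_iy_i^2\ge(\sum_{i\in S}v_iy_i)^2$. Therefore
$$\sum_{i\in S}(2v_iy_i-d_iy_i^2)\le1.\tag{11}$$
Take $y_i=1/c_i$ and sum (11) with the weights $\lambda_S$ that define $c$. This gives $2e^Tv-\sum_id_i/c_i\le\chi_f$, and (b) follows.

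(c) The pairs are bounded. A limit point $(d,v)$ satisfies (11), $v_i^2\le d_i$ and $e^Td=\chi_f\le e^Tv$. Let $v^+$ be the positive part of $v$. Put $y_i=v_i^+/d_i$ and $w_i=(v_i^+)^2/d_i$, both read as $0$ if $d_i=0$. By (11), $w$ is a fractional clique. Hence
$$\sum_{d_i>0}\frac{(v_i^+-d_i)^2}{d_i}=e^Tw-2e^Tv^++\chi_f\le0.$$
So $v^+=d=w$. Since $e^Tv\ge\chi_f=e^Tv^+$, also $v=w$. □

Laurent and Vargas [12] showed that a matrix outside $\mathcal K_0$, bordered by a zero row and column, lies in no $\mathcal K_r$. They extract the terms of lowest order from a sum of squares. The next lemma is a quantitative form of their argument, extended to terms of higher order. Deriving degree bounds from growth estimates for polynomials goes back to Stengle [18].

We call a finitely supported signed measure $\mu$ on $\mathbb R^n$ *$k$-positive* if $\int g^2\,d\mu\ge0$ for all polynomials $g$ of degree at most $k$. Its total variation is denoted by $\|\mu\|$.

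**Lemma 10** *Let $(d,v)$ be an $(r,\zeta)$-pair and $Z$ a nonempty stable set. Let $2\le k\le r$, $0<\gamma<1$, $0<\theta\le1/9$ and $B>0$. Let $\mu$ be $k$-positive, and suppose that every $u$ in its support satisfies*
$$\|u\|\le1,\qquad\sum_id_iu_i^4\le B,\qquad Z\cap\operatorname{supp}u=\emptyset,\qquad Z\cup\operatorname{supp}u\text{ is stable}.$$
*If*
$$\beta:=\frac{d(Z)}{\gamma|Z|^2}\Bigl(\frac{2r}{\theta k}\Bigr)^4\le B,$$
*then*
$$\int\Bigl[(1-\gamma)\Bigl(\sum_iv_iu_i^2\Bigr)^2-\sum_id_iu_i^4\Bigr]d\mu\le\beta\int1\,d\mu+96B(9\theta)^{k-1}\|\mu\|.\tag{12}$$

*Proof* Write $v=v'+v''$, with $v''$ supported on $Z$ and $v'$ supported outside $Z$. Add $\gamma^{-1}(\gamma v'+v'')(\gamma v'+v'')^T$ to the matrix in Definition 8. The sum lies in $\mathcal K_r$. On vectors with stable support its quadratic form is
$$q(x)=\sum_id_ix_i^2-(1-\gamma)(x^Tv')^2+(\gamma^{-1}-1)(x^Tv'')^2.$$
So the integrand in (12) is $-q(u\circ u)$.

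Put $b=\chi_Z/\sqrt{|Z|}$, $R=k/(2r)\le1/2$ and $t=\theta R$. As $v(Z)^2\le d(Z)$,
$$\varepsilon:=q(b\circ b)\le\frac{d(Z)}{\gamma|Z|^2}=\beta t^4.$$
Write $\|y\|^{2r}q(y\circ y)=\|\Phi(y)\|^2$, where $\Phi$ is a vector of real polynomials. For $\|u\|\le1$ and complex $s$ with $|s|<1$, expand
$$H(s,u):=(1+s^2\|u\|^2)^{-r/2}\,\Phi(b+su)=\sum_{j\ge0}s^jH_j(u).$$
Here $H_j$ is a vector of real forms of degree $j$. For $u$ in the support of $\mu$ and all real $s$,
$$\frac{\|\Phi(b+su)\|^2}{(1+s^2\|u\|^2)^{r}}=\varepsilon+s^4q(u\circ u)\le B(t^2+s^2)^2.\tag{13}$$

Fix such a $u$. The vector of rational functions
$$s\mapsto\frac{\Phi(b+su)}{(\mathrm i+s\|u\|)^r(s+\mathrm iR)^2}$$
has no pole in the closed upper half-plane. By (13) its norm is at most $\sqrt B$ on the real line, so it has no pole at infinity either. By the maximum principle the same bound holds in the upper half-plane. Using complex conjugation for the lower half, we find on the circle $|s|=R$ that
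$$\|H(s,u)\|\le4\sqrt BR^2\Bigl(\frac{1+R}{1-R}\Bigr)^{r/2}\le4\sqrt BR^2\exp(2rR)\le4\sqrt BR^2\,3^k.$$

Put $\xi=(9\theta)^{k-1}\le1$. By Cauchy's estimates,
$$\Bigl\|\sum_{j>k}t^jH_j(u)\Bigr\|\le8\sqrt BR^2\,3^k\theta^{k+1}\le8\sqrt B\,\xi t^2.$$
By (13), $\|H(t,u)\|\le2\sqrt B\,t^2$. So $\|H(t,u)\|^2$ differs from $\|\sum_{j\le k}t^jH_j(u)\|^2$ by at most $(32\xi+64\xi^2)Bt^4\le96B\xi t^4$. The truncated expression has a nonnegative integral, as $\mu$ is $k$-positive. Hence
$$\int\bigl(\varepsilon+t^4q(u\circ u)\bigr)\,d\mu\ge-96B\xi t^4\|\mu\|.$$
Since $\varepsilon\le\beta t^4$ and $\int1\,d\mu\ge0$, this gives (12). □

## 7 Finite convergence

**Definition 11** A vertex $z$ is *admissible* for a fractional clique $w$ if
$$\sum_{i,j}w_iw_jx_{ij}\le\sum_iw_ix_{ii}\tag{14}$$
for every $X\in\mathcal P\cap\mathcal N$ that is indexed by $V(G_z)$ and vanishes on the edges of $G_z$.

After scaling rows and columns by $\sqrt{w_i}$, this says that the $w$-weighted version of Schrijver's bound [16] on the stability number of $G_z$ is at most 1. Thus admissibility involves only the cone $\mathcal K_0$.

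**Lemma 12**

(a) *Suppose that every $z\in Z\subseteq V$ has $w_z=0$ and is admissible for $w$. Then $(1-x(V\setminus Z)^N)f_w\in\Sigma_{N+2}$ for all $N\ge1$.*

(b) *Let $(d^l,v^l)$ be $(r_l,\zeta_l)$-pairs with $r_l\ge2$, such that $d^l$ and $v^l$ converge to a fractional clique $w$. If $r_l^4d^l_z\to0$, then $z$ is admissible for $w$.*

*Proof* (a) Let $z\in Z$. The cone of nonnegative matrices vanishing on the edges of $G_z$ contains the identity, which is interior to $\mathcal P$. So the dual of its intersection with $\mathcal P$ is $\mathcal P+\mathcal N+\mathcal Y$, taken for the graph $G_z$, and no closure is needed. By (14), this dual contains the principal submatrix of $\operatorname{Diag}(w)-ww^T$ on $V(G_z)$.

Wherever $x_z\ne0$ on $\Delta_G$, the quadratic form of that submatrix equals $f_w$, because $w_z=0$. Hence $x_zf_w\in\Sigma_3$. With $s=x(V\setminus Z)$, the claim follows from $1-s^N=(1+s+\dots+s^{N-1})\,x(Z)$.

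(b) Let $X$ be as in Definition 11. Define a linear functional $L$ on the polynomials of degree at most 4 in the variables $u_i$, $i\in V(G_z)$, by $L(u_i^2u_j^2)=x_{ij}$ and $L=0$ on all other monomials. If $g$ has degree at most 2 and quadratic part $\sum_ia_iu_i^2+\sum_{i<j}a_{ij}u_iu_j$, then
$$L(g^2)=\sum_{i,j}a_ia_jx_{ij}+\sum_{i<j}a_{ij}^2x_{ij}\ge0.$$
Let $\Omega$ be the set of vectors of norm at most 1 whose support is a stable set of $G_z$. A polynomial vanishing on $\Omega$ has only monomials with nonstable support, so $L$ annihilates it. Hence $L$ is a finite linear combination of evaluations at points of $\Omega$. This gives a 2-positive measure $\mu$ with $\int1\,d\mu=0$.

Fix $\gamma$ and $\theta$. For large $l$, Lemma 10 applies with $Z=\{z\}$, $k=2$ and $B=\chi_f$. In the limit,
$$(1-\gamma)\sum_{i,j}w_iw_jx_{ij}-\sum_iw_ix_{ii}\le864\,\theta\chi_f\|\mu\|.$$
Letting $\gamma,\theta\to0$ gives (14). □

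**Theorem 13** *We have $\Theta_r(G)=\chi_f(G)$ for some $r$ if and only if $G$ has an optimal fractional clique $w$ for which every vertex $z$ with $w_z=0$ is admissible. If $\eta$ is the smallest positive entry of such a $w$, then equality holds for all*
$$r\ge16\alpha^{3/2}\eta^{-1/4}+8\alpha^{5/2}.$$

*Proof* Suppose that $w$ exists. By Proposition 3 we may assume $\alpha\ge2$. Adding the certificates of Proposition 7 and Lemma 12(a), with $Z=V\setminus\operatorname{supp}w$, gives $f_w\in\Sigma_{N+2}$. Now Lemma 2 applies.

Conversely, let $\Theta_r(G)=\chi_f$, where we may take $r\ge2$. By Lemma 9 there are $(r,\zeta_l)$-pairs $(d^l,v^l)$ converging to $(w,w)$ for an optimal fractional clique $w$. If $w_z=0$, then $r^4d_z^l\to0$. So $z$ is admissible by Lemma 12(b). □

In particular, convergence is finite whenever some optimal fractional clique is positive. Let $Z_0$ be the set of vertices at which *all* optimal fractional cliques vanish. These vertices decide whether the rate in Theorem 6 is attained.

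**Theorem 14** *If there is an optimal fractional clique for which all vertices of $Z_0$ are admissible, then $\chi_f(G)-\Theta_r(G)=O(r^{-8})$, with a constant depending on $G$. Otherwise there is $c_G>0$ such that $\chi_f(G)-\Theta_r(G)\ge c_G\,r^{-4}$ for all $r\ge1$.*

*Proof* Let $w$ be such a fractional clique. Again we may assume $\alpha\ge2$. By averaging, there is an optimal fractional clique $w^\circ$ with support $V\setminus Z_0$. For $m\ge1$ put $\kappa=m^{-4}$, $w'=(1-\kappa)w+\kappa w^\circ$ and $s=x(V\setminus Z_0)$.

Proposition 7 gives $s^Nf_{w'}\in\Sigma_{N+2}$ with $N=O(m)$. Moreover,
$$f_{w'}+\kappa\varepsilon_m=(1-\kappa)f_w+\kappa(f_{w^\circ}+\varepsilon_m)+\kappa(1-\kappa)\bigl((w-w^\circ)^Tx\bigr)^2.$$
By Lemma 12(a) and Proposition 5, the product of the right side with $1-s^N$ lies in $\Sigma_{r+2}$, where $r=N+2m\alpha=O(m)$. Hence $f_{w'}+\kappa\varepsilon_m\in\Sigma_{r+2}$.

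An optimal $U$ in (3) has $e^TUe\le n^2\chi_f$. So Lemma 2 yields $\chi_f-\Theta_r(G)\le n^2\kappa\varepsilon_m=O(m^{-8})$. The first claim follows by monotonicity in $r$.

Now suppose that no $c_G$ exists. Then there are $r_l\ge2$ and $\zeta_l\in(0,1)$ with $r_l^4\zeta_l\to0$ and $\Theta_{r_l}(G)>(1-\zeta_l)\chi_f$. By Lemma 9, after passing to a subsequence, there are $(r_l,\zeta_l)$-pairs $(d^l,v^l)$ converging to $(w,w)$ with $w$ optimal.

By strict complementarity in (2), some optimal cover has $c_z>1$ for all $z\in Z_0$. Lemma 9(b) then gives $d^l_z=O(\zeta_l)$ for $z\in Z_0$. By Lemma 12(b), all these vertices are admissible for $w$. □

*Remark 15* If the optimal fractional clique is unique, the conditions of Theorems 13 and 14 coincide. The error is then either eventually zero or of exact order $r^{-4}$. We do not know whether the two conditions differ for some graph. We also do not claim that the level in Theorem 13 is optimal. When $\chi_f=n/\alpha$, the level $\alpha-1$ obtained from [1] is better.

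## 8 Example: graphs with isolated vertices

Let $G$ consist of the 5-cycle $C_5$ and a nonempty set $Z$ of isolated vertices. Summing over the five maximum stable sets gives $2w(V(C_5))+5w(Z)\le5$ for every fractional clique $w$. It follows that $\chi_f=5/2$, and that the unique optimal $w$ equals $1/2$ on the cycle and $0$ on $Z$.

Let $\bar A$ be the adjacency matrix of the complement of $C_5$. Its smallest eigenvalue is $-(1+\sqrt5)/2>-5/3$. So $X=I+\frac35\bar A$, padded with zeros, lies in $\mathcal P\cap\mathcal N$. It violates (14), since $11/4>5/2$. No vertex of $Z$ is admissible, and Theorem 14 gives
$$\Theta_r(G)\le\tfrac52-c_G\,r^{-4}\qquad\text{for all }r\ge1.\tag{15}$$
On the other hand, $\Theta_1(C_5)=5/2$ by Proposition 3. So adding a single isolated vertex destroys exactness at every level.

To obtain the right dependence on $\alpha$, we replace $C_5$ by a graph built from the following systems of equations.

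**Theorem 16** (Grigoriev [10], Schoenebeck [15]) *There are constants $C_0\in\mathbb N$ and $0<c_0\le1$ such that, for all large $\nu$, some system of $C_0\nu$ equations of the form $\xi_i\xi_j\xi_l=\pm1$, with $i,j,l$ distinct and $\xi\in\{-1,1\}^\nu$, has the following properties.*

(a) *No $\xi$ satisfies more than $3/5$ of the equations.*

(b) *There is a linear functional $L$ on the functions of degree at most $2c_0\nu$ on $\{-1,1\}^\nu$ such that $L(1)=1$, $L(g^2)\ge0$ whenever $\deg g\le c_0\nu$, and $L$ maps the left side of each equation to its right side.* □

**Theorem 17** *There is an absolute constant $c_1>0$ with the following property. For every integer $a\ge3$ there is a graph $G$ with $\alpha(G)=a$ such that*
$$\Theta_r(G)\le\Bigl(1-c_1\min\bigl\{1,(a/r)^4\bigr\}\Bigr)\chi_f(G)\qquad\text{for all }r\ge1.$$

*Proof* By monotonicity it suffices to treat $r\ge a$. Finitely many values of $a$ can be handled by (15) with $|Z|=a-2$, so let $a$ be large. Take the system of Theorem 16 with $\nu=\lfloor a/C_0\rfloor$. It has $m=C_0\nu\le a$ equations. Put $k=\lfloor c_0\nu/3\rfloor$. Then $2\le k\le r$, and $a/k$ is bounded by an absolute constant.

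*The graph.* We use the conflict graph of Feige et al. [9], with repeated vertices. A *local solution* $y$ is an equation together with one of the four assignments of its variables that satisfy it. The indicator that $\xi$ agrees with $y$ has degree 3 and equals its own square. So its value $p_y$ under $L$ is nonnegative. The four values belonging to one equation sum to 1.

Let $H$ have $\lfloor30p_y\rfloor$ copies of each $y$ as vertices. Two vertices are adjacent if they belong to the same equation or disagree on a variable. Then $H$ has at least $27m$ vertices and $\alpha(H)\le3m/5$. Hence $\chi_f(H)\ge45$.

Let $G$ be $H$ together with a set $Z$ of $a-\alpha(H)\ge2a/5$ isolated vertices. Then $\alpha(G)=a$. Adding $Z$ to every stable set in an optimal solution of the minimum in (2) for $H$ shows that $\chi_f=\chi_f(H)$, and that $G$ has an optimal cover equal to $\chi_f$ on $Z$.

*The measure.* A monomial $\xi^T$ with $|T|\le6k$ is a product of two monomials of degree at most $3k$. So $|L(\xi^T)|\le1$ by the Cauchy–Schwarz inequality. The signed measure
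$$\mu_0(\xi)=2^{-\nu}\sum_{|T|\le6k}L(\xi^T)\,\xi^T$$
therefore represents $L$ up to degree $6k$ and has $\|\mu_0\|\le2^\nu$.

Independently for each $y$ that has copies, select at most one of them at random, each with probability $1/(30p_y)$. The selected vertices that agree with $\xi$ form a stable set $S$ of $H$. Let $\mu$ be the image, under $u=\chi_S/\sqrt a$, of the product of $\mu_0$ and the distribution of the selection.

For a fixed selection, each $u_i$ has degree at most 3 in $\xi$. So $\mu$ is $k$-positive. Moreover $\int1\,d\mu=1$, $\|\mu\|\le2^\nu$, and
$$\int u_i^2\,d\mu=\frac1{30a},\qquad\int u_i^4\,d\mu=\frac1{30a^2}\qquad(i\in V(H)).$$

*The estimate.* Choose an absolute constant $0<\theta\le1/9$ such that $96(9\theta)^{k-1}2^\nu\le1/400$ for all large $a$. This is possible because $k-1\ge c_0\nu/4$ for large $a$. Put $\gamma=1/10$, $B=\chi_f/a^2$ and $\zeta=c_1(a/r)^4$.

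Suppose that $\Theta_r(G)>(1-\zeta)\chi_f$, and let $(d,v)$ be an $(r,\zeta)$-pair. Lemma 9(b) gives $d(Z)\le4\zeta\chi_f$. Since $v(Z)\le\sqrt{d(Z)}$, we have $v(V(H))\ge0.99\chi_f$ if $c_1$ is small enough.

Every $u$ in the support of $\mu$ satisfies the four conditions of Lemma 10. Also
$$\beta\le250\,c_1\Bigl(\frac{2a}{\theta k}\Bigr)^4B\le\frac B{400}$$
if the absolute constant $c_1$ is small enough. So Lemma 10 applies, and the right side of (12) is at most $B/200$.

As $\mu$ is 2-positive with total mass 1, we have $\int g^2\,d\mu\ge(\int g\,d\mu)^2$ for $g=\sum_iv_iu_i^2$. The left side of (12) is therefore at least
$$0.9\Bigl(\frac{0.99\chi_f}{30a}\Bigr)^2-\frac{\chi_f}{30a^2}\ge\Bigl(\frac{0.88\cdot45}{900}-\frac1{30}\Bigr)B>\frac B{100}.$$
This contradiction proves the theorem. □

## References

1. Baek, J., Vargas, L.F.: Sum-of-squares certificates for copositive matrices via recursive identities: the de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices. arXiv:2609.01010 (2026)
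2. Blomenhofer, A.T., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L.F., Vera, J.: Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638 (2026)
3. Bomze, I.M., de Klerk, E.: Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. J. Global Optim. **24**, 163–185 (2002)
4. de Carli Silva, M.K., Tunçel, L.: An axiomatic duality framework for the theta body and related convex corners. Math. Program. **162**, 283–323 (2017)
5. de Klerk, E., Laurent, M., Sun, Z.: An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. Math. Program. **151**, 433–457 (2015)
6. de Klerk, E., Pasechnik, D.V.: Approximation of the stability number of a graph via copositive programming. SIAM J. Optim. **12**, 875–892 (2002)
7. Dukanovic, I., Rendl, F.: Copositive programming motivated bounds on the stability and the chromatic numbers. Math. Program. **121**, 249–268 (2010)
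8. Fang, K., Fawzi, H.: The sum-of-squares hierarchy on the sphere and applications in quantum information theory. Math. Program. **190**, 331–360 (2021)
9. Feige, U., Goldwasser, S., Lovász, L., Safra, S., Szegedy, M.: Interactive proofs and the hardness of approximating cliques. J. ACM **43**, 268–292 (1996)
10. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoret. Comput. Sci. **259**, 613–622 (2001)
11. Gvozdenović, N., Laurent, M.: The operator Ψ for the chromatic number of a graph. SIAM J. Optim. **19**, 572–591 (2008)
12. Laurent, M., Vargas, L.F.: Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph. arXiv:2109.12876 (2021)
13. Lovász, L.: On the Shannon capacity of a graph. IEEE Trans. Inform. Theory **25**, 1–7 (1979)
14. Parrilo, P.A.: Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization. Ph.D. thesis, California Institute of Technology (2000)
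15. Schoenebeck, G.: Linear level Lasserre lower bounds for certain k-CSPs. In: 49th Annual Symposium on Foundations of Computer Science, pp. 593–602 (2008)
16. Schrijver, A.: A comparison of the Delsarte and Lovász bounds. IEEE Trans. Inform. Theory **25**, 425–429 (1979)
17. Schweighofer, M., Vargas, L.F.: Sum-of-squares certificates for copositivity via test states. arXiv:2310.12853 (2023)
18. Stengle, G.: Complexity estimates for the Schmüdgen Positivstellensatz. J. Complexity **12**, 167–174 (1996)
19. Szegő, G.: Orthogonal Polynomials, 4th edn. American Mathematical Society, Providence (1975)
20. Positive polynomials on the sphere: average-case degree bounds for sum-of-squares representations. Preprint, arXiv:2612.39852
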